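# A minmax theorem at positive temperature for concave-convex games.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a concave-convex payoff $f$ on a product of convex sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, and a minimizer who draws $y$ with density proportional to $\exp(-\sup_x f(x,y))$, assumed normalizable. We prove that the maximizer has one action whose regret is stochastically dominated, up to an arbitrarily small error, by a sum of $n$ independent standard exponential variables. This law is optimal and does not depend on $m$. Neither semicontinuity nor boundedness is needed. When $f$ and $X$ are bounded and the reference measure on $Y$ is log-concave, we deduce a bound on the duality gap at small positive temperature, sharp to first order. For payoffs bounded above and convex measures on $Y$, we also prove a minmax theorem in measure, sharp up to a factor 2.

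## Introduction

The minmax theorems of von Neumann [11], Fan [5] and Sion [14] say that the maximizer gains nothing from observing the action of an opponent who minimizes
$$F(y)=\sup_{x\in X}f(x,y).$$
Perchet and Vigeral [12] showed that finite dimension can replace regularity. They proved that $\sup_X\inf_Y f=\inf_Y\sup_X f$ for every real concave-convex $f$ on a product of convex sets, provided $X$ is bounded and finite dimensional and $f(x,\cdot)$ is bounded below for some $x$ in the relative interior of $X$.

Their statement depends only on whether $\dim X$ is finite. We ask what this number measures. Suppose that the opponent does not minimize $F$ exactly, but samples from the Gibbs density proportional to $e^{-F}$. Observing his action now has a value. We show that, over all such games with $Y$ of any finite dimension, the supremum of this value is exactly $\dim X$.

Min-max problems at positive temperature are studied by Ichikawa and Hukushima [8] and Ichikawa [7]. The usual way to compare a Gibbs measure with a minimum is to contract $Y$ towards a minimizer, as in Lovász and Vempala [10]. This gives bounds in terms of $\dim Y$, which we replace by $\dim X$.

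Our main tool is the partition theorem behind the waist inequalities of Gromov [6], Klartag [9] and Akopyan and Karasev [1, 2]. We also borrow a smoothing device from that literature. The closest result that we know is in [1, Section 5]: if $\mu$ is a log-concave probability on a convex body $K$ and $\varepsilon\in[0,1]$, every continuous map from $K$ to $\mathbb R^n$ has a fiber $A$ with $\mu(A+\varepsilon K)\ge\varepsilon^n$. The new step here is to play an auxiliary game on each cell of the partition, and to choose the partition so that one action is almost optimal in all these games.

Throughout, $n,m\geq 1$, and $|A|$ is the Lebesgue measure of $A$. We write
$$G_n(r)=e^{-r}\sum_{j=0}^{n-1}\frac{r^j}{j!},\qquad r\ge0,$$
for the probability that a sum of $n$ independent standard exponential variables exceeds $r$.

**Theorem 1.** *Let $f$ be a real function on a product $X\times Y$ of nonempty convex sets, concave in $x$ and convex in $y$. Assume that*

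- *$X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$,*
- *$Z=\int_Ye^{-F(y)}dy$ is positive and finite.*

*Let $\pi$ be the probability on $Y$ with density $e^{-F}/Z$, and let $D_x=F-f(x,\cdot)$ be the regret of the action $x$. Then for every $\eta>0$ there is $x\in X$ such that*
$$\pi(D_x>r)\le G_n(r)+\eta\qquad\text{for all }r\ge0.\tag{1}$$
*If $X$ is compact and every $f(\cdot,y)$ is upper semicontinuous, one can take $\eta=0$.*

**Remark 2.** *Applying the theorem to $f(x,y)/\tau+w(y)$, with $w$ convex, covers any temperature $\tau>0$ and any log-concave reference density $e^{-w}$. The error $\eta$ is needed in general: for $X=Y=(0,1)$ and $f(x,y)=-x$, every regret is a positive constant.*

*Proof.* Put $d=\min(n,m)$. Fix a closed ball $B\subset\mathbb R^m$. Let $\mathcal K$ be the space of compact convex subsets of $B$ with nonempty interior, with the Hausdorff metric. The first three steps are preliminary.

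*Step 1: partitions.* We use Gromov's theorem in the form given in [2, Theorem 2.1]. If $n\le m$, $\varphi:\mathcal K\to\mathbb R^n$ is continuous and $\delta>0$, then $B$ is a union of finitely many cells $P\in\mathcal K$ with disjoint interiors, such that $\varphi$ takes the same value on all cells and each cell lies within distance $\delta$ of an $n$-dimensional affine subspace.

Suppose that a nonempty convex set $S(P)\subset\mathbb R^n$ is given for each $P\in\mathcal K$, and that $\{P:x\in S(P)\}$ is open for each $x$. We claim that for every $\delta>0$ there are a point $x$ and a finite partition of $B$ into cells $P\in\mathcal K$, each satisfying
$$x\in S(P),\qquad P\text{ lies within distance }\delta\text{ of a }d\text{-dimensional affine subspace}.\tag{2}$$
If $m\le n$, use the single cell $B$. Otherwise, following Browder [4], take a locally finite partition of unity $(\psi_i)$ on $\mathcal K$ and points $x_i$ such that $\psi_i(P)>0$ implies $x_i\in S(P)$. Then $\varphi(P)=\sum_i\psi_i(P)x_i$ is continuous and belongs to $S(P)$, so Gromov's theorem gives (2).

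*Step 2: smoothing.* Let $\nu$ be a finite measure on $B$ with a density, and let $0<2\delta<\rho\le1$. Define
$$g_P(y)=\nu\big(P\cap B(y,\rho)\big),\qquad y\in\mathbb R^m,$$
where $B(y,\rho)$ is the closed ball with center $y$ and radius $\rho$. These functions are continuous and vanish outside $B+B(0,1)$. Since $|g_P-g_{P'}|\le\nu(P\triangle P')$, the map $P\mapsto g_P$ is continuous for the uniform norm.

If $E$ is a $d$-dimensional affine subspace, equipped with its Lebesgue measure, and $u\ge0$ is Borel, then Fubini's theorem gives
$$\int_Eu\,g_P=\int_P\Big(\int_{E\cap B(z,\rho)}u\Big)\,d\nu(z).\tag{3}$$
Let $\omega$ be the volume of the unit ball of $\mathbb R^d$, and set
$$\kappa=\omega\rho^d,\qquad\theta=(1-4\delta^2/\rho^2)^{d/2}.$$
The volume of $E\cap B(z,\rho)$ is always at most $\kappa$. It is at least $\theta\kappa$ if $\operatorname{dist}(z,E)\le2\delta$.

*Step 3: an estimate in dimension $d$.* Let $h\not\equiv0$ be continuous, log-concave and compactly supported on $E$, and put $U=\log(\max_Eh/h)$. Then
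$$\int_{\{U>r\}}h\le G_d(r)\int_Eh\le G_n(r)\int_Eh,\qquad r\ge0.\tag{4}$$
This is the classical contraction argument, which we recall. Let $v(s)$ be the volume of $\{U\le s\}$. As $U$ is convex with minimum $0$, the ratio $v(s)/s^d$ is nonincreasing. For $r>0$ and $c=v(r)/r^d$, it follows that
$$\int_{\{U>r\}}e^{-U}=\int_r^\infty e^{-s}\big(v(s)-v(r)\big)ds\le c\int_r^\infty e^{-s}(s^d-r^d)\,ds=c\,d!\,G_d(r),$$
$$\int_{\{U\le r\}}e^{-U}=\int_0^\infty e^{-s}v(\min(s,r))\,ds\ge c\int_0^\infty e^{-s}\min(s,r)^d\,ds=c\,d!\,\big(1-G_d(r)\big).$$
These two inequalities give (4). The case $r=0$ is trivial.

*Step 4: regular games.* Call a concave-convex game *regular* if $X$ is compact, $f$ is continuous on $X\times\mathbb R^m$, and all the $f(x,\cdot)$ are $L$-Lipschitz for some $L>0$. Then $F$ is $L$-Lipschitz and $D_x$ is $2L$-Lipschitz. Let $\pi_B$ be the probability with density proportional to $e^{-F}\mathbf 1_B$. We claim that some $x\in X$ satisfies
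$$\pi_B(D_x>r)\le G_n(r)\qquad\text{for all }r\ge0.\tag{5}$$

Take for $\nu$ the Lebesgue measure on $B$. By the Brunn–Minkowski inequality $g_P$ is log-concave, hence so is $h_P=g_Pe^{-F}$. Define
$$M(P)=\max_{\mathbb R^m} h_P,\qquad S(P)=\Big\{x\in X:\ \max_y\,g_P(y)e^{-f(x,y)}<e^{L\rho}M(P)\Big\}.$$
The auxiliary payoff $f(x,y)-\log g_P(y)$ is concave-convex and bounded below on $X\times\{g_P>0\}$. By [12] this game has a value, which is $-\log M(P)$. The set $S(P)$ consists of the actions that guarantee more than this value minus $L\rho$, so it is nonempty and convex. Both sides of the inequality defining $S(P)$ are continuous in $P$. Step 1 therefore provides $x$ and a partition satisfying (2).

Fix a cell $P$. Let $y_0$ maximize $h_P$, and let $y_1$ be its projection on $P$. Then $\|y_1-y_0\|\le\rho$, and $\|y_1-z\|\le\|y_0-z\|$ for all $z\in P$. Hence $g_P(y_1)\ge g_P(y_0)$ and $h_P(y_1)\ge e^{-L\rho}M(P)$.

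Translate the subspace in (2) so that it contains $y_1$, and call the result $E$. Then $P$ lies within distance $2\delta$ of $E$. Since $x\in S(P)$,
$$e^{D_x(y)}h_P(y)=g_P(y)e^{-f(x,y)}\le e^{2L\rho}\max_Eh_P\qquad\text{for all }y\in E.$$
Applying (4) to the restriction of $h_P$ to $E$, we get
$$\int_{E\cap\{D_x>r+2L\rho\}}e^{-F}g_P\le G_n(r)\int_Ee^{-F}g_P.$$
If $D_x(z)>r+4L\rho$, then $D_x>r+2L\rho$ on $B(z,\rho)$. So (3), used on both sides, yields
$$\theta\kappa\,e^{-L\rho}\int_{P\cap\{D_x>r+4L\rho\}}e^{-F}\le G_n(r)\,\kappa\,e^{L\rho}\int_Pe^{-F}.$$
The action $x$ is the same for all cells. Summing over them gives
$$\pi_B(D_x>r+4L\rho)\le\theta^{-1}e^{2L\rho}G_n(r)\qquad\text{for all }r\ge0.$$
Now take $\delta=\rho^2$, and let $\rho\to0$ along a sequence for which the corresponding actions converge. By Fatou's lemma, their limit satisfies (5).

*Step 5: the general case.* Since $Z>0$ and the boundary of a convex set is negligible, we may assume that $Y$ is open. Let $(X_k)$ be an increasing sequence of nonempty compact convex sets whose union is the relative interior of $X$. Put $F_k=\max_{x\in X_k}f(x,\cdot)$. A real concave function has the same supremum on $X$ and on its relative interior, so $F_k\uparrow F$.

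We first check that
$$Z_k:=\int_Ye^{-F_k}<\infty\ \text{ for large }k,\qquad\text{and hence }\ e^{-F_k}\to e^{-F}\text{ in }L^1(Y).\tag{6}$$
Take $y_0$ in the interior of $\{F<\infty\}$ and $c>F(y_0)$. The convex set $C=\{F\le c\}$ is a neighborhood of $y_0$ and has finite volume, so it is bounded. It is the decreasing intersection of the convex sets $C_k=\{F_k\le c\}$.

Suppose that all the $C_k$ are unbounded. By compactness, the recession cones of their closures share a unit vector. As $y_0$ is interior to each $C_k$, the corresponding ray from $y_0$ lies in every $C_k$, hence in $C$, a contradiction. So $C_k$ is bounded for large $k$. The convex function $F_k$ then grows at least linearly, which proves (6).

Next, let $K\subset Y$ be a convex body and let $B$ be a ball containing $K$. A finite concave-convex function on a product of relatively open convex sets is Lipschitz on compact subsets [13, Theorem 35.1]. Thus, for large $L$,
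$$f'(x,y)=\min_{z\in K}\big\{f(x,z)+L\|y-z\|\big\},\qquad(x,y)\in X_k\times\mathbb R^m,\tag{7}$$
defines a regular game that agrees with $f$ on $X_k\times K$. Denote by $F'$, $D'_x$ and $\pi'_B$ the objects associated with it in Step 4.

We have $F'=F_k$ on $K$, and $F'\ge\min_{X_k\times K}f+L\operatorname{dist}(\cdot,K)$. So $e^{-F'}\mathbf 1_B\to e^{-F_k}\mathbf 1_K$ in $L^1$ as $L\to\infty$. Also, $F$ is finite $\pi$-almost everywhere. Using (6), we can therefore choose $k$, then $K$, then $L$, so that
$$\pi(F-F_k>\eta)\le\eta,\qquad\pi(Y\setminus K)\le\eta,\qquad\sup_A|\pi(A)-\pi'_B(A)|\le\eta.$$
Let $x\in X_k$ be given by (5) for $f'$. On $K$ we have $D_x=(F-F_k)+D'_x$. Since $G_n$ is 1-Lipschitz and $G_n(0)=1$,
$$\pi(D_x>r)\le G_n\big(\max(r-\eta,0)\big)+3\eta\le G_n(r)+4\eta.$$
This proves (1), as $\eta$ is arbitrary.

Finally, suppose that $X$ is compact and every $f(\cdot,y)$ is upper semicontinuous. Choose actions $x_j\to x$ satisfying (1) with errors tending to $0$. Then $D_x\le\liminf_jD_{x_j}$, and Fatou's lemma gives (1) for $x$ with $\eta=0$. □

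The second inequality below bounds the value of observing $y$.

**Corollary 3.** *Under the two assumptions of Theorem 1, for every $\varepsilon\in(0,1)$,*
$$\int_Ye^{-F(y)}dy\ \ge\ \varepsilon^n\inf_{x\in X}\int_Ye^{-(1-\varepsilon)f(x,y)-\varepsilon F(y)}dy.\tag{8}$$
*Moreover,*
$$\inf_{x\in X}\int_Y\Big(\sup_{x'\in X}f(x',y)-f(x,y)\Big)d\pi(y)\le n.\tag{9}$$

*Proof.* For large $k$, by (6), Theorem 1 applies with $\eta=0$ on $X_k\times Y$. A random variable $\Gamma$ with tail $G_n$ satisfies $\mathbb E\,e^{(1-\varepsilon)\Gamma}=\varepsilon^{-n}$. So some $x_k\in X_k$ satisfies
$$\int_Ye^{(1-\varepsilon)(F_k-f(x_k,\cdot))}e^{-F_k}\le\varepsilon^{-n}Z_k.$$
As $F_k\le F$ and $Z_k\to Z$, this gives (8), that is, $\inf_x\int e^{(1-\varepsilon)D_x}d\pi\le\varepsilon^{-n}$. By Jensen's inequality, $\inf_x\int D_x\,d\pi\le n\log(1/\varepsilon)/(1-\varepsilon)$. Letting $\varepsilon\to1$ gives (9). □

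We now put both players at temperature $\tau$. Given probabilities $\lambda$ on $X$ and $\mu$ on $Y$, define the soft maximum and the soft minimum by
$$\operatorname{smax}_xu=\tau\log\int_Xe^{u/\tau}d\lambda,\qquad\operatorname{smin}_yu=-\tau\log\int_Ye^{-u/\tau}d\mu.$$

**Corollary 4.** *Let $f:X\times Y\to[0,1]$ be concave-convex. Assume that*

- *$X\subset\mathbb R^n$ is convex and bounded with nonempty interior, and $\lambda$ is uniform on $X$,*
- *$Y\subset\mathbb R^m$ is convex and $\mu$ has a log-concave density.*

*Then, for $0<\tau<1/n$,*
$$0\le\operatorname{smin}_y\operatorname{smax}_xf-\operatorname{smax}_x\operatorname{smin}_yf\le2n\tau\log\frac e{n\tau}.\tag{10}$$

*Proof.* The harmonic mean
$$H(u)=\Big(\int u^{-1}d\mu\Big)^{-1}=\inf\Big\{\int uq^2\,d\mu:\int q\,d\mu=1\Big\}$$
is an infimum of linear functionals of $u>0$. Hence $H(\int e^{f/\tau}d\lambda)\ge\int H(e^{f/\tau})\,d\lambda$, which is the first inequality.

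Put $\varepsilon=n\tau$, $\gamma=\varepsilon+n\tau\log(1/\varepsilon)$ and $V(x)=\operatorname{smin}_yf(x,y)$. Let $e^{-w}$ be the density of $\mu$, and apply (8) to $f/\tau+w$ on $X\times\{y\in Y:w(y)<\infty\}$. Since $(1-\varepsilon)f+\varepsilon F\le f+\varepsilon$, we obtain
$$\operatorname{smin}_y\operatorname{smax}_xf\le\operatorname{smin}_yF\le\sup_XV+\gamma.$$
The function $V$ takes values in $[0,1]$ and is concave, by Hölder's inequality. For any $x_0\in X$, it is therefore at least $V(x_0)-\varepsilon$ on the set $(1-\varepsilon)x_0+\varepsilon X$, whose $\lambda$-measure is $\varepsilon^n$. Thus $\operatorname{smax}_xV\ge\sup_XV-\gamma$, and the gap is at most $2\gamma$. □

The same method compares the proportion of good replies to each $x$ with the proportion of actions that are good against all $x$ at once. Following Borell [3], call a measure $\mu$ *convex* if
$$\mu\big((1-t)A+tA'\big)\ge\min\big(\mu(A),\mu(A')\big)$$
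for all nonempty compact sets $A,A'$ and all $t\in(0,1)$. Measures with a log-concave density are convex, and so are some heavy-tailed laws, such as the multivariate Cauchy law [3].

**Theorem 5.** *Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty convex sets, and let $f:X\times Y\to\mathbb R$ be concave-convex. Assume that*

- *$f\le1$,*
- *$\mu$ is a convex probability measure with a density, and $\mu(Y)=1$.*

*Then, for every $\varepsilon\in(0,1)$,*
$$\mu\big\{y:\ f(x,y)\le\varepsilon\text{ for all }x\in X\big\}\ \ge\ \varepsilon^n\inf_{x\in X}\mu\big\{y:\ f(x,y)\le0\big\}.\tag{11}$$

**Remark 6.** *When $X$ is a simplex, this is a quantitative theorem of the alternative. Let $f_0,\dots,f_n\le1$ be convex functions, and suppose that each of their convex combinations is nonpositive with $\mu$-probability at least $p$. Then $\max_if_i\le\varepsilon$ with probability at least $\varepsilon^np$, whatever the number of variables.*

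*Proof.* We keep the notation of the proof of Theorem 1. Consider first a regular game and a finite convex measure $\nu$ with a density, carried by a convex body $K$ on which $F\le1$. Let $B\supset K$ be a ball of radius $a$, and put $p=\inf_x\nu(f(x,\cdot)\le0)$. We claim that
$$\nu(F\le\varepsilon)\ge\varepsilon^np.\tag{12}$$
We may assume that $p>0$. The minmax theorem on $X\times K$ then gives $\min_KF\le0$.

Since $\nu$ is convex, each $g_P$ is quasiconcave. Fix $\eta>0$ and define
$$c(P)=\max\{g_P(y):F(y)\le L\rho\},$$
$$S(P)=\Big\{x\in X:\ \max\{g_P(y):f(x,y)\le L\rho\}<c(P)+\eta|P|\Big\}.$$
Both maxima are over nonempty closed sets that do not depend on $P$. They are attained and are continuous in $P$.

An action $x$ belongs to $S(P)$ exactly when $f(x,\cdot)>L\rho$ on the compact convex set $T=\{g_P\ge c(P)+\eta|P|\}$. So $S(P)$ is convex. If $T$ is empty, then $S(P)=X$. Otherwise $\min_TF>L\rho$, and the minmax theorem on $X\times T$ shows that $S(P)$ is nonempty. Step 1 provides $x$ and a partition satisfying (2).

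Fix a cell $P$ and its subspace $E$. Choose $y_0$ with $F(y_0)\le L\rho$ and $g_P(y_0)=c(P)$. The set
$$A=\{y\in E:\ f(x,y)\le L\rho,\ g_P(y)>0\}$$
has $d$-dimensional volume at most $\omega(a+1)^d$. Every $y\in A$ is within distance $\rho$ of $K$, so $F(y)\le1+L\rho$. The point $y'=(1-\varepsilon)y_0+\varepsilon y$ therefore satisfies
$$F(y')\le\varepsilon+L\rho,\qquad g_P(y')\ge\min\big(c(P),g_P(y)\big)\ge g_P(y)-\eta|P|,$$
where the last inequality uses $x\in S(P)$.

Let $E'=(1-\varepsilon)y_0+\varepsilon E$. Using (3) on $E'$, then the change of variables $y\mapsto y'$, then (3) on $E$, we get
$$\begin{aligned}
\kappa\,\nu\big(P\cap\{F\le\varepsilon+2L\rho\}\big)&\ge\int_{E'\cap\{F\le\varepsilon+L\rho\}}g_P\ \ge\ \varepsilon^d\int_A\big(g_P-\eta|P|\big)\\
&\ge\varepsilon^d\Big(\theta\kappa\,\nu\big(P\cap\{f(x,\cdot)\le0\}\big)-\eta|P|\,\omega(a+1)^d\Big).
\end{aligned}$$
Summing over the cells gives
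$$\nu(F\le\varepsilon+2L\rho)\ge\varepsilon^d\big(\theta p-\eta|B|(a+1)^d\rho^{-d}\big).$$
Send $\eta$ and $\delta$ to $0$, and afterwards $\rho$. Since $d\le n$, this proves (12).

In the general case, we may again assume that $Y$ is open. Apply (12) to the game (7) and to the restriction of $\mu$ to $K$, which is a convex measure. This gives
$$\mu(F_k\le\varepsilon)\ge\varepsilon^n\Big(\inf_{x\in X}\mu\big(f(x,\cdot)\le0\big)-\mu(Y\setminus K)\Big).$$
Let $K$ increase to $Y$. The sets $\{F_k\le\varepsilon\}$ decrease to $\{F\le\varepsilon\}$, so letting $k\to\infty$ gives (11). □

The following examples test the constants and the hypotheses. We write $B_R$ for the centered ball of radius $R$ in $\mathbb R^n$.

– Take $X=B_1$, $Y=\mathbb R^n$ and $f(x,y)=\langle x,y\rangle$. Then $F(y)=\|y\|$, and the tail of $D_0$ is exactly $G_n$. By symmetry every $D_x$ has mean $n$, so no stochastically smaller law can be used in Theorem 1. Equality holds in (9). It also holds in (8) for every $\varepsilon$, the infimum being attained at $x=0$.

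– Let $X$ be any convex set of dimension at least $n$, in any real vector space. Choose an affine map $\ell$ into $\mathbb R^n$ with $\ell(X)\supset B_1$. Take $Y=B_R$ and
$$f(x,y)=\langle\ell(x),y\rangle-R\operatorname{dist}(\ell(x),B_1).$$
Then $F(y)=\|y\|$ and $\int f(x,\cdot)\,d\pi\le0$ for every $x$, while $\int F\,d\pi\to n$ as $R\to\infty$. Together with (9), this shows that for every nonempty convex set $X$,
$$\sup_{Y,f}\ \inf_{x\in X}\int D_x\,d\pi=\dim X\in\mathbb N\cup\{\infty\},$$
where the supremum is over concave-convex games with $Y$ finite dimensional and $0<Z<\infty$.

– Take $X=Y=B_1$ with uniform measures. For $f(x,y)=\langle x,y\rangle$, the two sides of (11) are $\varepsilon^n$ and $\varepsilon^n/2$. So Theorem 5 is sharp up to a factor 2, for all $n$ and $\varepsilon$.

– On the same sets, take $f(x,y)=(1+\langle x,y\rangle)/2$, and put $\Phi(u)=\int e^{\langle x,u\rangle}d\lambda(x)$. This function grows exponentially, so $1/\Phi$ is integrable on $\mathbb R^n$. For fixed $n$, the gap in (10) is
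$$-2\tau\log\int\frac{d\mu(y)}{\Phi\big(y/(2\tau)\big)}=2n\tau\log\frac1\tau+O(\tau)\qquad\text{as }\tau\to0.$$
So Corollary 4 is sharp to first order.

– Quasiconcavity in $x$ does not suffice in Theorem 1. Take $X=[-1,1]$ and $Y=\mathbb R$, with $f(x,y)=y$ for $x\ge0$ and $f(x,y)=-y$ for $x<0$. Every regret has tail $\frac12e^{-r/2}$, which exceeds $G_1(r)$ for large $r$.

– Convexity of $F$ cannot replace convexity of $f(x,\cdot)$. Take $X=Y=[0,1]$ and $f(x,y)=-b(x-y)^2$ with $b$ large. Then $F=0$, and every regret has mean at least $b/12$.

– Convexity of the measure cannot be dropped from Theorem 5. Take $X=Y=[-1,1]$, $f(x,y)=xy$, and $\mu$ uniform on $\{1/2\le|y|\le1\}$. For $\varepsilon<1/2$, the two sides of (11) are $0$ and $\varepsilon/2$.

**Remark 7.** *Suppose in Corollary 4 that $Y$ is bounded and $\mu$ is uniform. The contraction used at the end of its proof then applies in both variables, so the two soft values tend to $\inf_Y\sup_Xf$ and $\sup_X\inf_Yf$ as $\tau\to0$. In this setting, the minmax equality of [12] is the zero temperature limit of (10). This is not a new proof of that equality, which we used on each cell.*

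**Remark 8.** *We have not determined the best factor in (11) for given $n$ and $\varepsilon$. It lies between $\varepsilon^n$ and $2\varepsilon^n$.*
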